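# A short proof of the asymptotic properties of the stochastic EM algorithm for a mixing proportion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of Diebolt and Celeux (1992), which describes the stationary distribution of the Stochastic EM algorithm (SEM) for the proportion of a mixture of two known densities. The proof examines a single transition of the stationary chain. Its only outside tools are the strong law of large numbers and the classical Berry–Esseen inequality. It also gives more than the original theorem: three of the four assumptions are dropped, the stationary mean is within $O(1/N)$ of the maximum likelihood estimate, and the Gaussian approximation has uniform error $O(N^{-1/2}\log N)$, where $N$ is the sample size.

**Keywords:** *Stochastic EM; Mixing Proportions; Stationary Distribution; Lyapunov Function; Berry–Esseen Inequality.*

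## 1 Introduction

The aim of this article is to show that the large-sample behavior of the SEM algorithm for a mixing proportion can be read off from one iteration of the algorithm.

SEM (Celeux and Diebolt, 1985) is a variant of the EM algorithm (Dempster, Laird and Rubin, 1977) in which the missing data are simulated instead of being averaged out. For a fixed sample of size $N$, its iterates form a Markov chain with a stationary distribution $\Psi_N$. For a mixture of two known densities, Theorem 1 of Diebolt and Celeux (1992) answers three questions:

1. Is $\Psi_N$ asymptotically Gaussian around the maximum likelihood (ML) estimate?
2. How do its mean and variance behave?
3. How accurate is the Gaussian approximation?

Their proof replaces SEM by an auxiliary chain, builds a Skorohod representation of the noise and bounds its mean square error. It then couples the auxiliary chain with two Gaussian autoregressive sequences, and returns to SEM by comparing occupation times. The estimates deteriorate as the threshold that keeps SEM away from 0 and 1 decreases, so this threshold has to decrease slowly.

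The closest later work known to us is Nielsen (2000), which deals with general incomplete-data models. There, the Gaussian limit follows from the convergence of the rescaled transition kernel together with tightness of the rescaled stationary distributions. That argument addresses the first question, but does not provide the error bounds of Diebolt and Celeux.

We also proceed by tightness and a one-step comparison, and we make both quantitative. The point which shortens the proof is that the function $e^{-\lambda Np}+e^{-\lambda N(1-p)}$ is contracted on average by the simulation step, up to an exponentially small term, and can only decrease when the algorithm is restarted. Hence the stationary chain lies in a *fixed* compact subinterval of $(0,1)$ except with exponentially small probability. The threshold and the restarts then play no further role.

Several ingredients are borrowed. The autoregressive approximation, the identities for the EM map, and the use of the Minkowski and Berry–Esseen inequalities come from Diebolt and Celeux (1992), although none of their lemmas is assumed here. Exponential Lyapunov functions are a standard tool. Concentration away from a repelling boundary has been studied for quasi-stationary distributions by Högnäs (1997), Klebaner, Lazar and Zeitouni (1998) and Faure and Schreiber (2014). Summing a one-step error over logarithmically many steps is a familiar device in the perturbation theory of Markov chains (e.g., Shardlow and Stuart, 2000).

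Section 2 describes the model and the two algorithms. Section 3 states the theorem, checks that it contains the original one, and proves it. Two elementary lemmas are proved in the Appendix. The sequential versions of SEM are not considered.

## 2 Preliminary results

### 2.1 The mixture problem

Let $f_1$ and $f_2$ be known probability densities with respect to a $\sigma$-finite measure $\mu$, such that

**(H1)** $\mu\{f_1\neq f_2\}>0$.

For $0<p<1$, put
$$h(x,p)=pf_1(x)+(1-p)f_2(x),\qquad t(x,p)=\frac{pf_1(x)}{h(x,p)} .$$
Points where $f_1=f_2=0$ are discarded. The observations $x_1,x_2,\dots$ are i.i.d. with density $h(\cdot,p^*)$, where $0<p^*<1$. The loglikelihood is $L_N(p)=\sum_{i\le N}\log h(x_i,p)$.

The complete, observed and conditional Fisher informations are
$$J_c=\frac1{p^*(1-p^*)},\qquad J_{obs}=\int\frac{(f_1-f_2)^2}{h(\cdot,p^*)}\,d\mu,\qquad J_{cond}=J_c-J_{obs}.$$
Set
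$$r^*=\frac{J_{cond}}{J_c}=\int\frac{f_1f_2}{h(\cdot,p^*)}\,d\mu,\qquad \sigma^{*2}=p^*(1-p^*)r^*,\qquad v^*=\frac{\sigma^{*2}}{1-r^{*2}} .\tag{2.1}$$
The two expressions for $r^*$ agree because $f_1f_2+p(1-p)(f_1-f_2)^2=h(\cdot,p)h(\cdot,1-p)$. By (H1), $r^*<1$. As in the original theorem, we take $r^*>0$, which means that $\mu\{f_1f_2>0\}>0$. The remaining case is trivial (Remark 3.2).

All asymptotic statements are made for almost every sequence $(x_i)$ and for $N$ large enough. The symbols $P$, $E$ and $\|\cdot\|_q$ refer to the random drawings of the algorithm, the sample being fixed. The letter $C$ denotes constants depending only on $f_1$, $f_2$ and $p^*$.

### 2.2 The EM algorithm

Define
$$T_N(p)=\frac1N\sum_{i=1}^N t(x_i,p),\qquad S_N(p)=\Big[\frac1N\sum_{i=1}^N t(x_i,p)\{1-t(x_i,p)\}\Big]^{1/2}.$$
EM is the iteration of $T_N$. We fix
$$b=\tfrac14\min(p^*,1-p^*),\qquad I=[b,1-b].$$
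The following lemma says that $T_N$ pushes points away from 0 and 1, and contracts $I$ towards the ML estimate.

**Lemma 2.1** *There is a constant $\eta\in(0,1)$ such that, almost surely, the following hold for $N$ large enough.*

*(i) $L_N$ has a unique maximizer $p_N$. It lies in $I$ and satisfies $T_N(p_N)=p_N$. Moreover,*
$$p_N\to p^*,\qquad r_N:=T_N'(p_N)\to r^*,\qquad \sigma_N:=S_N(p_N)\to\sigma^* .$$

*(ii) For $0<p<1$,*
$$T_N(p)\ge(1+\eta)\min(p,2b),\qquad 1-T_N(p)\ge(1+\eta)\min(1-p,2b).\tag{2.2}$$

*(iii) For $p\in I$,*
$$|T_N(p)-p_N|\le(1-\eta)|p-p_N|,\tag{2.3}$$
$$|T_N''(p)|+|S_N'(p)|+1/S_N(p)\le C.\tag{2.4}$$

The proof is in the Appendix. In particular, $0<r_N\le1-\eta$ for large $N$, and
$$v_N:=\frac{\sigma_N^2}{1-r_N^2}\to v^*.$$

### 2.3 The SEM algorithm

Choose thresholds $c(N)\to0$ with $1/N\le c(N)<1/2$, and put $J_N=[c(N),1-c(N)]$. The states of SEM are the multiples of $1/N$ in $J_N$. Let $\Gamma_N$ be any probability distribution on these states. One iteration leads from a state $W$ to a state $W'$ as follows.

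*Simulation.* Draw independent Bernoulli variables $z_1,\dots,z_N$ with parameters $t(x_i,W)$, and put $\tilde W=N^{-1}\sum_i z_i$.

*Update.* If $\tilde W\in J_N$, put $W'=\tilde W$. Otherwise restart, that is, draw $W'$ from $\Gamma_N$.

Given $W$, the variable $\tilde W$ has mean $T_N(W)$ and variance $S_N^2(W)/N$.

**Lemma 2.2** *This Markov chain has a unique stationary distribution $\Psi_N$.*

The proof is in the Appendix. The SEM estimator $p_N^{sem}$ is the mean of $\Psi_N$.

## 3 Main Results

### 3.1 Theorem 1

Let $P_N$ be the distribution function of $\Psi_N$, and $\Phi_N$ that of $\mathcal N(p_N,v_N/N)$.

**Theorem 1** *Assume (H1). Then, for almost every sample sequence, the following hold as $N\to\infty$.*

*(i) If $W_N$ has distribution $\Psi_N$, then $N^{1/2}(W_N-p_N)$ converges in distribution to $\mathcal N(0,v^*)$.*

*(ii) We have*
$$|p_N^{sem}-p_N|=O(N^{-1}),\tag{3.1}$$
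$$\operatorname{Var}(\Psi_N)=\frac{v_N}{N}+O(N^{-3/2})=\frac{v^*}{N}+o(N^{-1}).\tag{3.2}$$

*(iii) For every fixed $\tau_0>0$,*
$$\sup_{|u-p^*|>\tau_0}|P_N(u)-\Phi_N(u)|=O(N^{-2}).\tag{3.3}$$
*Moreover,*
$$\sup_{u\in\mathbb R}|P_N(u)-\Phi_N(u)|=O(N^{-1/2}\log N).\tag{3.4}$$

**Remark 3.1** This contains Theorem 1 of Diebolt and Celeux (1992). Put
$$R(N)=\sup_{p\in J_N,\ p\ne p_N}\left|\frac{T_N(p)-p_N}{p-p_N}\right| ,$$
which is less than 1 by (A.3) below. In addition to (H1), they assume that $\Gamma_N$ is a point mass (H2), that $Nc(N)\to\infty$ (H3), and that $N\{1-R(N)\}^4\to\infty$ (H4). Their rates are expressed through
$$\alpha(N)=\frac{N^{-1/2}}{\{1-R(N)\}^{2}}+\frac{|\log\{Nc(N)\}|^{1/4}}{\{Nc(N)\}^{1/16}},\qquad \delta(N)=|r_N-r^*|+|\sigma_N-\sigma^*| .$$
Their assertion (i) is the same as above. The other assertions compare as follows.

| Quantity | Diebolt and Celeux | Theorem 1 |
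|---|---|---|
| $p_N^{sem}-p_N$ | $O\big(N^{-1/2}(\alpha+\delta)+\alpha^2/N\big)$ | $O(N^{-1})$ |
| $\operatorname{Var}(\Psi_N)-v^*/N$ | $o(N^{-1})$, under a further rate condition | $o(N^{-1})$ |
| $P_N-\Phi_N$ outside $[p^*-\tau_0,p^*+\tau_0]$ | $O(\alpha^2/N)$ | $O(N^{-2})$ |
| $P_N-\Phi_N$ on $[p^*-\tau_0,p^*+\tau_0]$ | $O(\alpha^{2/3})$ | $O(N^{-1/2}\log N)$ |

Since $\alpha(N)\ge N^{-1/2}$, each bound in the last column implies the one beside it.

**Remark 3.2** If $f_1f_2=0$ $\mu$-a.e., each $t(x_i,p)$ equals 0 or 1 and does not depend on $p$. Then $\tilde W=p_N$ at every iteration, and $p_N\to p^*$. For large $N$, $\Psi_N$ is the point mass at $p_N$ and $v_N=v^*=0$, so the theorem holds with all errors equal to zero.

### 3.2 Proof of Theorem 1

Let $W$ have distribution $\Psi_N$, and let $\tilde W$ and $W'$ be produced from $W$ by one iteration. Every step of the proof uses the fact that $W'$ and $W$ have the same distribution. Step 1 applies it to an exponential function, Step 2 to the fourth moment, Step 3 to the first two moments, and Step 4 to the distribution function.

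**Step 1. The chain stays away from 0 and 1.** Fix $\lambda>0$ so small that $\lambda'=(1+\eta)(1-e^{-\lambda})$ exceeds $\lambda$, and put $\rho=e^{\lambda-\lambda'}<1$. Using $1-y\le e^{-y}$ with (2.2), and then $NW\ge1$, we get
$$\begin{aligned}E(e^{-\lambda N\tilde W}\mid W)&=\prod_{i=1}^N\{1-(1-e^{-\lambda})t(x_i,W)\}\\&\le e^{-\lambda'N\min(W,2b)}\le\rho\, e^{-\lambda NW}+e^{-2\lambda bN}.\end{aligned}$$
The same bound holds for $1-\tilde W$ and $1-W$. Thus $V(p)=e^{-\lambda Np}+e^{-\lambda N(1-p)}$ satisfies
$$EV(\tilde W)\le\rho\,EV(W)+2e^{-2\lambda bN}.$$

Now $V(p)$ increases with $|p-\frac12|$, and $J_N$ is symmetric about $\frac12$. A restart therefore decreases $V$, so $EV(W)=EV(W')\le EV(\tilde W)$. Combining the two inequalities gives
$$EV(W)\le EV(\tilde W)\le\frac{2e^{-2\lambda bN}}{1-\rho}.$$
Outside $I$ we have $V\ge e^{-\lambda bN}$. By Markov's inequality, the event $B=\{W\notin I\text{ or }\tilde W\notin I\}$ satisfies
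$$P(B)\le Ce^{-\lambda bN}.\tag{3.5}$$
For large $N$ we have $I\subset J_N$, so $W'=\tilde W$ outside $B$.

**Step 2. The fourth moment.** Write $r,\sigma,v$ for $r_N,\sigma_N,v_N$, and put
$$Y=\sqrt N(W-p_N),\qquad Y'=\sqrt N(W'-p_N),$$
$$M=\sqrt N\{T_N(W)-p_N\},\qquad \xi=\sqrt N\{\tilde W-T_N(W)\},\qquad S=S_N(W).$$
Then $Y'=M+\xi$ outside $B$. The variables $Y$, $Y'$, $M$ and $M+\xi$ are bounded in absolute value by $\sqrt N$, so $B$ makes an exponentially small contribution to their moments.

Given $W$, the variable $\xi$ is a sum of $N$ independent centered variables bounded by $N^{-1/2}$, with total variance $S^2\le\frac14$. Hence $E(\xi^4\mid W)\le3S^4+S^2/N\le1$. By (2.3),
$$|Y'|\le(1-\eta)|Y|+|\xi|+\sqrt N\,\mathbf 1_B .$$
Since $\|Y'\|_4=\|Y\|_4<\infty$, Minkowski's inequality and (3.5) give
$$\|Y\|_4\le\eta^{-1}\{1+\sqrt N\,P(B)^{1/4}\}\le C.\tag{3.6}$$

When $W\in I$, Taylor's formula and (2.4) give $|M-rY|\le CY^2/\sqrt N$ and $|S-\sigma|\le C|Y|/\sqrt N$. By (3.5) and (3.6), it follows that
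$$\|M-rY\|_2+\|S-\sigma\|_2\le CN^{-1/2}.\tag{3.7}$$

**Step 3. Mean, variance and tails.** We have $E(\xi\mid W)=0$ and $E(\xi^2\mid W)=S^2$. Stationarity and (3.5)–(3.7) therefore yield
$$EY=EY'=EM+O(N^{-1/2})=r\,EY+O(N^{-1/2}),$$
$$EY^2=EY'^2=EM^2+ES^2+O(N^{-1/2})=r^2EY^2+\sigma^2+O(N^{-1/2}).$$
As $0<r\le1-\eta$, we obtain $EY=O(N^{-1/2})$ and $EY^2=v+O(N^{-1/2})$. This proves (ii).

Let $\epsilon$ be a standard Gaussian variable independent of everything else. For large $N$, $|u-p^*|>\tau_0$ implies $|u-p_N|>\tau_0/2$. For all such $u$,
$$|P_N(u)-\Phi_N(u)|\le P\big(|Y|>\tfrac12\tau_0\sqrt N\big)+P\big(|\sqrt v\,\epsilon|>\tfrac12\tau_0\sqrt N\big).$$
Both $Y$ and $\sqrt v\,\epsilon$ have bounded fourth moments, so Markov's inequality proves (3.3).

**Step 4. The Gaussian approximation.** Let $d$ denote the supremum distance between distribution functions, and $\Phi$ the standard normal distribution function. We use two facts.

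The first is the Berry–Esseen inequality (Feller, 1971, Section XVI.5). If $X_1,\dots,X_N$ are independent and centered, with $s^2=\sum EX_i^2>0$, then the law of $\sum X_i$ is within $d$-distance $6s^{-3}\sum E|X_i|^3$ of $\mathcal N(0,s^2)$. When $|X_i|\le N^{-1/2}$, this bound is at most $6/(s\sqrt N)$.

The second is
$$d\big(\mathcal N(y,s^2),\mathcal N(y',s'^2)\big)\le\frac{|y-y'|+|s-s'|}{\min(s,s')}\qquad(s,s'>0),\tag{3.8}$$
which holds because the derivatives of $\Phi\{(u-y)/s\}$ in $y$ and in $s$ are at most $1/s$ in absolute value.

Conditionally on a value of $W$ in $I$, these two facts and (2.4) show that the laws of $M+\xi$ and $rY+\sigma\epsilon$ are within distance
$$C\big(N^{-1/2}+|M-rY|+|S-\sigma|\big).$$
Let $\nu$ be the law of $Y$, which is also that of $Y'$. Let $A$ be the operator sending the law of a variable $U$, independent of $\epsilon$, to the law of $rU+\sigma\epsilon$. Averaging over $W$ and using (3.5) and (3.7), we obtain
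$$d(\nu,A\nu)\le CN^{-1/2}.\tag{3.9}$$

Neither scaling by $r>0$ nor convolution increases $d$. Hence $d(A^k\nu,A^{k+1}\nu)\le d(\nu,A\nu)$ for all $k$, and
$$d(\nu,A^m\nu)\le CmN^{-1/2}\qquad(m\ge1).$$
On the other hand, $A^m\nu$ is the law of $r^mY+s_m\epsilon$, where $s_m^2=v(1-r^{2m})\ge\sigma^2$. Applying (3.8) conditionally on $Y$ gives
$$d\big(A^m\nu,\mathcal N(0,v)\big)\le\frac{r^mE|Y|+\sqrt v\,r^{2m}}{\sigma}\le Ce^{-\eta m}.$$
Add the last two bounds and take $m=\lceil\eta^{-1}\log N\rceil$. This proves (3.4), and (i) follows because $v_N\to v^*$. The proof of Theorem 1 is complete. $\square$

**Remark 3.3** One further citation removes the logarithm from (3.4). Let $d_1$ be the $L^1$ distance between distribution functions, that is, the Wasserstein distance. For $X_i$ and $s$ as in Step 4, the law of $\sum X_i$ is within $d_1$-distance $s^{-2}\sum E|X_i|^3$ of $\mathcal N(0,s^2)$ (Goldstein, 2010). With (3.5) and (3.7), this gives $d_1(\nu,A\nu)\le CN^{-1/2}$.

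The operator $A$ contracts $d_1$ by the factor $r$ and fixes $\gamma=\mathcal N(0,v)$, so $d_1(\nu,\gamma)\le CN^{-1/2}$. Since $y\mapsto\Phi\{(u-ry)/\sigma\}$ is $\sigma^{-1}$-Lipschitz,
$$d(\nu,\gamma)\le d(\nu,A\nu)+\sigma^{-1}d_1(\nu,\gamma)\le CN^{-1/2}.$$
This order is optimal. Indeed, $Y$ lives on a lattice of span $N^{-1/2}$, so by (3.6) it has an atom of mass at least $N^{-1/2}/C$.

## APPENDIX

**Proof of Lemma 2.1** Direct computation gives
$$T_N(p)-p=p(1-p)\frac{L_N'(p)}N,\qquad \frac{\partial t}{\partial p}=\frac{f_1f_2}{h^2}=\frac{t(1-t)}{p(1-p)},\tag{A.1}$$
and hence $S_N^2(p)=p(1-p)T_N'(p)$. Since $h\le f_1+f_2$, we have for all $p\in(0,1)$
$$-\frac{L_N''(p)}N\ge\frac1N\sum_{i=1}^N\frac{(f_1-f_2)^2}{(f_1+f_2)^2}(x_i),\qquad T_N'(p)\ge\frac1N\sum_{i=1}^N\frac{f_1f_2}{(f_1+f_2)^2}(x_i).$$
The right-hand sides are averages of bounded i.i.d. variables with positive means. By the strong law, there is a constant $\kappa\in(0,1)$ such that, for large $N$,
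$$L_N''\le-\kappa N\quad\text{and}\quad T_N'\ge\kappa\qquad\text{on }(0,1).\tag{A.2}$$

*Proof of (2.4).* The last expression in (A.1), with $0\le t\le1$, bounds $\partial t/\partial p$ on $I$ uniformly in $x$. Differentiating it bounds $\partial^2t/\partial p^2$ in the same way. Thus $T_N'$ and $|T_N''|$ are at most $C$ on $I$. By (A.2), $S_N=\{p(1-p)T_N'\}^{1/2}$ is at least $b\sqrt\kappa$ on $I$, so its derivative is bounded there too.

*Proof of (i).* The score at $p^*$ is bounded and centered, so $\Delta_N=|L_N'(p^*)|/(\kappa N)\to0$ by the strong law. By (A.2), $L_N$ is strictly concave and $L_N'(p^*-\Delta_N)\ge0\ge L_N'(p^*+\Delta_N)$. Hence $L_N$ has a unique maximizer $p_N$, with $L_N'(p_N)=0$ and $p_N\to p^*$. In particular, $p_N\in[3b,1-3b]$ for large $N$. By (A.1), $T_N(p_N)=p_N$.

By (2.4), $|r_N-T_N'(p^*)|\le C|p_N-p^*|$, while $T_N'(p^*)\to r^*$ by the strong law and (2.1). Thus $r_N\to r^*$, and $\sigma_N^2=p_N(1-p_N)r_N\to\sigma^{*2}$.

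*Proof of (2.2) and (2.3).* For $p\ne p_N$ in $(0,1)$, the relations (A.1) and (A.2) and the mean value theorem give
$$0\le\frac{T_N(p)-p_N}{p-p_N}=1+p(1-p)\frac{L_N'(p)-L_N'(p_N)}{N(p-p_N)}\le1-\kappa p(1-p).\tag{A.3}$$
With $\eta=\kappa b^2$, this implies (2.3). For $p\le2b$, it also implies
$$T_N(p)-p\ge\kappa p(1-p)(p_N-p)\ge\eta p .$$
As $T_N$ is increasing, the first inequality in (2.2) follows. The second is obtained by exchanging the two components. $\square$

**Proof of Lemma 2.2** Whether $t(x_i,p)$ equals 0, equals 1 or lies strictly between them does not depend on $p\in(0,1)$. All rows of the finite transition matrix therefore have the same support. The chain thus has exactly one closed communicating class, and hence exactly one stationary distribution. $\square$

## References

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, **2**, 73–82.

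Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *Journal of the Royal Statistical Society*, Ser. B, **39**, 1–38.

Diebolt, J. and Celeux, G. (1992). Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. Rapport de Recherche INRIA 1591.

Faure, M. and Schreiber, S. J. (2014). Quasi-stationary distributions for randomly perturbed dynamical systems. *Annals of Applied Probability*, **24**, 553–598.

Feller, W. (1971). *An Introduction to Probability Theory and its Applications*, Vol. 2, second edition. New York: Wiley.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Annals of Probability*, **38**, 1672–1689.

Högnäs, G. (1997). On the quasi-stationary distribution of a stochastic Ricker model. *Stochastic Processes and their Applications*, **70**, 243–263.

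Klebaner, F. C., Lazar, J. and Zeitouni, O. (1998). On the quasi-stationary distribution for some randomly perturbed transformations of an interval. *Annals of Applied Probability*, **8**, 300–315.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, **6**, 457–489.

Shardlow, T. and Stuart, A. M. (2000). A perturbation theory for ergodic Markov chains and application to numerical approximations. *SIAM Journal on Numerical Analysis*, **37**, 1120–1137.
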